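# Undamped $C^1$ vibrations and the limits of boundary stabilization for a nonlinear Mindlin–Timoshenko piezoelectric beam

Claude

*Autonomous unpublished manuscript*

## Abstract

Özer proposed voltage, moment and shear feedback controllers for a nonlinear electrostatic Mindlin–Timoshenko piezoelectric beam. They make the energy nonincreasing, and the linearized closed loop is exponentially stable. In this paper, assuming that the three wave speeds of the beam are distinct, it is shown that stabilization fails for weak solutions of class $C^1$. For every interior subinterval we construct time-periodic vibrations, arbitrarily small in $C^1$, which leave the beam at rest outside the subinterval. They have no shocks, satisfy the local energy balance exactly, and have zero mean axial strain. All three controllers therefore vanish on them, whatever the gains. Conversely, closed-loop solutions which satisfy the energy identity and two smallness conditions on the slope decay exponentially if their strains are Hölder continuous with exponent greater than $1/3$. The undamped vibrations meet every hypothesis of this converse except the Hölder condition.

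## 1. Introduction

A piezoelectric beam is an elastic beam whose axial stress is actuated by a voltage across its electrodes. Under large-displacement assumptions, stretching and bending are coupled through the strain $v_x+\frac12w_x^2$, and the voltage enters the equations bilinearly. Özer [1] derives such models with the Euler–Bernoulli (E-B) and Mindlin–Timoshenko (M-T) theories. He proposes $\mathcal B^*$-type controllers for the electrostatic models, observes decay numerically, and leaves uniform and asymptotic stabilization open.

For the (E-B) theory, boundary stabilization goes back to Lagnese and Leugering [2], and the piezoelectric model is studied in [3]. For the (M-T) theory, the linear beam is exponentially stabilized by moment and shear feedback [4]. Exponential decay for a damped nonlinear (M-T) system is proved in [5] after a fourth-order regularizing term is added. Without that term the system is quasilinear, and the control theory available for such systems [6] concerns small classical solutions. The energy, however, involves only first derivatives of the displacements. It is natural to ask whether stability survives at that level.

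We show that it does not, even if the first derivatives are continuous and arbitrarily small and the energy is conserved locally. When the wave speeds are distinct, a vibration can remain forever in an arbitrarily short piece of the beam. For linear waves, observability can be destroyed by a rough medium [7]. Here the material is homogeneous, and the confinement is produced by the vibration itself.

The construction is a convex integration in the style of Nash [8] and De Lellis and Székelyhidi [9]. The closest work is that of Chen, Vasseur and Yu [10], who obtain non-unique continuous solutions of certain one-dimensional $2\times2$ systems, without an entropy condition. From them we take the use of characteristic waves with locally frozen speeds and second-harmonic correctors. Relaxing the energy flux together with the stress is familiar from the Euler equations [11]. Recently, convex integration has also produced bounded one-dimensional solutions satisfying an entropy inequality [12] or equality [13]. These results concern non-uniqueness. To our knowledge, confined vibrations and their consequences for stabilization have not been obtained before.

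The beam presents a particular difficulty. A confined deflection must pass through zero slope, and there the quadratic self-interaction of a wave produces no shear force. The analogue of the curvature condition in [10] thus fails. We correct the shear force at cubic order instead, with a pair of counter-propagating waves. The same correction keeps the energy balance exact.

Section 2 recalls the model and states the results. Section 3 constructs the undamped vibrations, and Section 4 proves the conditional decay estimate.

## 2. Electrostatic (M-T) beam model and its feedback controllers

Let $v,w,\psi$ be the longitudinal displacement, the transverse displacement and the rotation. In the notation of [1, Section 2.1], measure $x,v,w$ in units of $L$ and time in units of $L\sqrt{\rho/\alpha_{11}}$, rescale the controls, and put
$$\kappa=\frac{\alpha_3}{\alpha_{11}},\qquad c^2=\frac{\alpha_1}{\alpha_{11}},\qquad r=\frac{h^2}{12L^2}.$$
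Define the axial strain and the resultants
$$S=v_x+\tfrac12w_x^2,\qquad N=S+V(t),\qquad Q=\kappa(w_x+\psi)+Nw_x,\qquad M=rc^2\psi_x .$$
The electrostatic (M-T) model on $0<x<1$ is
$$v_{tt}=N_x,\qquad w_{tt}=Q_x,\qquad r\psi_{tt}=M_x-\kappa(w_x+\psi),\tag{1}$$
$$[v,w,\psi](0)=0,\qquad N(1)=0,\qquad M(1)=m(t),\qquad Q(1)=g(t).\tag{2}$$
The controllers of [1, Section 4], with positive gains, are
$$V=c_4\frac{d}{dt}\int_0^1S\,dx,\qquad m=-c_5\psi_t(1,t),\qquad g=-c_6w_t(1,t).\tag{3}$$
For smooth solutions the first one reads $V=c_4\big(v_t(1,t)+\int_0^1w_xw_{xt}\,dx\big)$. The energy density and flux are
$$\mathcal E=\tfrac12\big[v_t^2+w_t^2+r\psi_t^2+S^2+\kappa(w_x+\psi)^2+rc^2\psi_x^2\big],\qquad \mathcal F=Nv_t+Qw_t+M\psi_t .$$
Along smooth closed-loop solutions, $E(t)=\int_0^1\mathcal E\,dx$ satisfies
$$E'=-\frac{V^2}{c_4}-\frac{m^2}{c_5}-\frac{g^2}{c_6}.\tag{4}$$

We call $(v,w,\psi)$ an *admissible solution* if it is $C^1$ in $(x,t)$ up to the boundary, $\int_0^1S\,dx$ is $C^1$ in $t$, (1) holds in distributions, and (2)–(4) hold pointwise.

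The wave speeds at equilibrium are $1$, $\sqrt\kappa$ and $c$. For the construction we assume that
$$1,\ \kappa,\ c^2\ \text{ are pairwise distinct.}\tag{5}$$
The piezoelectric coupling gives $c^2=1+\gamma_3^2\beta_3/\alpha_{11}>1$. Hence (5) holds whenever $\kappa<1$, and in particular for the sample beam of [1], where $\kappa\approx0.03$.

**Theorem 2.1.** *Assume (5). Let $J$ be a nonempty open interval with $\bar J\subset(0,1)$, and let $T_0,\epsilon>0$. For every sufficiently small $E_0>0$ there is $(v,w,\psi)\in C^1([0,1]\times\mathbb R)$, $T_0$-periodic in time and of $C^1$ norm at most $\epsilon$, such that:*

1. *Equations (1) hold in distributions and (2) holds pointwise, with $V=m=g=0$.*
2. *$\mathcal E_t=\mathcal F_x$ in distributions, and $E(t)=E_0$ for all $t$.*
3. *For $x\notin J$ and all $t$, $\;w=\psi=v_x=v_t=0$.*
4. *$\int_0^1S\,dx=0$ for all $t$, and $\int_0^1w_x^2\,dx$ is a positive constant.*

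**Corollary 2.2.** *Under (5), no choice of gains makes the equilibrium of (1)–(3) locally asymptotically stable in the class of admissible solutions, either in energy or in $C^1$. This remains true if viscous or Kelvin–Voigt damping is added on the whole beam outside $J$.*

*Proof.* By items 3 and 4, the right sides of (3) and the added damping terms vanish on the solutions of Theorem 2.1. These are therefore arbitrarily small admissible solutions with constant positive energy. ∎

The same argument applies to any controller, static or dynamic, which stays at zero while the mean strain and the velocities and strains outside $J$ are zero. The next result limits the regularity of such examples.

**Theorem 2.3.** *Let $\delta=\min\{1/8,\ rc^2/(4\kappa)\}$. There are $C,\omega>0$, depending only on $\kappa,c,r$ and the gains, with the following property. Suppose that an admissible solution on $[0,t_*)$, $t_*\le\infty$, satisfies*
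$$|w_x|\le1,\qquad \Big|\frac{d}{dt}\int_0^1w_x^2\,dx\Big|^2\le\delta E(t).\tag{6}$$
*Suppose also that $v_x$ and $w_x$ are $\alpha$-Hölder in $x$ for some $\alpha>1/3$, uniformly on compact subsets of $(0,1)\times(0,t_*)$. Then $E(t)\le Ce^{-\omega t}E(0)$ on $[0,t_*)$.*

**Remark 2.1.** Since $\|w_x\|_{L^2}\le C\sqrt E$, the second condition in (6) holds for classical solutions with $\|w_{xt}\|_{L^2}$ small. Both conditions hold for the solutions of Theorem 2.1 when $\epsilon\le1$. Thus $C^1$ cannot be replaced there by $C^{1,\alpha}$ with $\alpha>1/3$.

## 3. Undamped vibrations of the closed-loop (M-T) beam

Throughout this section (5) is assumed, and $\mathbb T=\mathbb R/T_0\mathbb Z$.

### 3.1 Relaxed model

A *subsolution* is a collection of smooth functions $(v,w,\psi,N,Q,\eta,F)$ on $[0,1]\times\mathbb T$ satisfying the linear equations
$$v_{tt}=N_x,\qquad w_{tt}=Q_x,\qquad \mathcal L\psi+\kappa w_x=0,\qquad \eta_t=F_x,\qquad\int_0^1N\,dx=0,\tag{7}$$
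where $\mathcal L=r(\partial_t^2-c^2\partial_x^2)+\kappa$. Here $N,Q,\eta,F$ are independent unknowns. Write $p=v_x$, $u=v_t$, $q=w_x$, $z=w_t$. The *state* is
$$Z=(p,u,N,q,z,Q,\eta,F,\psi,\psi_x,\psi_t)\in\mathbb R^{11},$$
and its *defects* are
$$\begin{aligned}
\nu&=N-p-\tfrac12q^2,\\
R&=Q-\kappa(q+\psi)-Nq,\\
e&=\eta-\tfrac12\big[u^2+z^2+r\psi_t^2+N^2+\kappa(q+\psi)^2+rc^2\psi_x^2\big]+N\nu,\\
\varphi&=F-Nu-Qz-rc^2\psi_x\psi_t .
\end{aligned}$$
If all four vanish, (7) gives (1) with $V=0$ and the local energy balance.

Put $k=\kappa+N$. For small $(N,q)$, the equation
$$(\sigma-1)(\sigma-k)=q^2\sigma\tag{8}$$
has smooth roots $\sigma_{\rm L}$ near $1$ and $\sigma_{\rm T}$ near $\kappa$. These are the squared speeds of longitudinal and transverse waves. With $y=\sigma_{\rm L}/(\sigma_{\rm L}-k)$, define
$$\begin{aligned}
\nu_{\rm L}&=\tfrac12q^2y^2,& e_{\rm L}&=\tfrac12\big[\sigma_{\rm L}+\sigma_{\rm L}^2+(\sigma_{\rm L}+k)q^2y^2\big],&\mu_{\rm L}&=\sigma_{\rm L}y,\\
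\nu_{\rm T}&=\tfrac12,& e_{\rm T}&=\tfrac12\Big[\frac{(\sigma_{\rm T}+\sigma_{\rm T}^2)q^2}{(\sigma_{\rm T}-1)^2}+\sigma_{\rm T}+k\Big],&\mu_{\rm T}&=\frac{\sigma_{\rm T}}{\sigma_{\rm T}-1}.
\end{aligned}$$
At $N=q=0$ we have $(e_{\rm L},\nu_{\rm L})=(1,0)$ and $(e_{\rm T},\nu_{\rm T})=(\kappa,\frac12)$. Hence there are smooth functions $A(N,q)$ and $B(N,q)$ near the origin with
$$Ae_{\rm L}+B\nu_{\rm L}=\mu_{\rm L},\qquad Ae_{\rm T}+B\nu_{\rm T}=\mu_{\rm T},\tag{9}$$
and $A(0,0)=1/(1-\kappa)\ne0$. We replace the defect $R$ by
$$D=R-q\mu,\qquad\text{where }\ \mu=Ae+B\nu .$$
The waves below remove $q\mu$ automatically as they remove $e$ and $\nu$. The remainder $D$ must be corrected at cubic order.

### 3.2 High-frequency waves

For a unit vector $\chi\in\mathbb R^4$ and angles $\xi,\zeta\in(\mathbb R/2\pi\mathbb Z)^4$, set
$$X=\sqrt2\sum_{i=1}^4\chi_i\cos\xi_i,\qquad Y=\sqrt2\sum_{i=1}^4\chi_i\cos\zeta_i .$$
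Let $\langle\cdot\rangle$ be the mean over the angles. Then $\langle X\rangle=\langle X^3\rangle=0$ and $\langle X^2\rangle=1$, and likewise for $Y$.

A *mode* is a function $\cos(l\cdot\xi+l'\cdot\zeta)$ with $l,l'\in\{-3,\dots,3\}^4$ not both zero. It is *mixed* if both are nonzero. For an integer $G>255$ put
$$n=\sum_i4^{i-1}l_i,\qquad n'=G\sum_i4^{i-1}l_i',\qquad\varrho=\frac{n-n'}{n+n'} .$$
We have $|n|\le255$, and $n=0$ only if $l=0$. Similarly $n'=0$ only if $l'=0$, so $n+n'\neq0$. Moreover, $\varrho=1$ if $l'=0$, and $\varrho=-1$ if $l=0$. For mixed modes $\varrho^2\neq1$, and $\varrho\to-1$ as $G\to\infty$. Fix $G$ so that $\kappa\varrho^2\notin\{1,c^2\}$ for all of the finitely many modes. Given a number $s$, let $\mathbf s$ be the operator which multiplies each mode by $s\varrho$.

A *profile* is a finite sum of terms of the form
$$(\text{coefficient})\times(\text{monomial in }\chi)\times(\text{mode}),$$
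where the monomial contains $\chi_i$ whenever $(l_i,l_i')\ne(0,0)$. A polynomial of degree at most three in each of $X,Y$ becomes a profile when its mean is removed. Multiplying each mode by a number preserves profiles.

Given a state $Z$, a number $s$ and profiles $\tilde p,\tilde q,H$, define the increment $\tilde Z$ by
$$\tilde u=\mathbf s\tilde p,\quad\tilde N=\mathbf s^2\tilde p,\quad\tilde z=\mathbf s\tilde q,\quad\tilde Q=\mathbf s^2\tilde q,\quad
\tilde\eta=u\tilde u+z\tilde z+N\tilde p+Q\tilde q+H,\quad\tilde F=\mathbf s\tilde\eta,$$
with zero increments in $\psi,\psi_x,\psi_t$. Primes will denote quantities evaluated at $Z+\tilde Z$. Direct substitution gives the exact identities
$$\begin{aligned}
\nu'-\nu&=(\mathbf s^2-1)\tilde p-q\tilde q-\tfrac12\tilde q^2,\\
e'-e&=H+R\tilde q+\tilde N\nu'-\tfrac12\big(\tilde u^2+\tilde z^2+\tilde N^2+k\tilde q^2\big),\\
\varphi'-\varphi&=\mathbf sH-\tilde u\tilde N-\tilde z\tilde Q,\\
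D'-D&=(\mathbf s^2-k-\mu)\tilde q-(q+\tilde q)(\tilde N+\mu'-\mu).
\end{aligned}\tag{10}$$

**Lemma 3.1.** *Let a subsolution with state $Z$ be given, and let $J'$ be an open interval with $\bar J'\subset(0,1)$. Let $s$ and the coefficients of $\tilde p,\tilde q,H$ be continuous on $\bar J'\times\mathbb T$. Assume that the coefficients vanish on $\partial J'\times\mathbb T$, and that $s^2\varrho^2\ne c^2$ on $\bar J'\times\mathbb T$ for every mode that occurs.*

*Then for every $\epsilon'>0$ there is a subsolution which equals the given one outside $J'\times\mathbb T$ and has the same $\int_0^1\eta\,dx$. At each point of $J'\times\mathbb T$, its state is within $\epsilon'$ of $Z+\tilde Z$ for some value of $(\chi,\xi,\zeta)$.*

*Proof.* By uniform approximation, we may assume that the coefficients of $\tilde p,\tilde q,\tilde\eta$ are smooth and compactly supported in $J'\times\mathbb T$.

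Take a square grid on $\mathbb R\times\mathbb T$ of small mesh $\ell$, with $T_0/\ell$ an even integer. Consider the open squares of side $2\ell$ centered at the grid points. Color them with four colors according to the parities of their indices, so that squares of one color are disjoint. Choose smooth $\omega_j$, compactly supported in the squares, with $\sum_j\omega_j^2=1$. Let $\chi_i$ be the sum of the $\omega_j$ of color $i$, so that $|\chi|=1$.

On a square $j$ of color $i$ which meets $J'\times\mathbb T$, choose a real time coordinate and a value $s_j$ taken there by $s$. Put
$$\xi_i=\lambda4^{i-1}(x+s_jt),\qquad\zeta_i=\lambda G4^{i-1}(x-s_jt).$$
These angles are irrelevant outside the squares of color $i$.

Each term of $\tilde p,\tilde q,\tilde\eta$ now splits into pieces $f\cos\lambda\vartheta$ with disjoint supports. Here $f$ is smooth, $\vartheta$ is affine near $\operatorname{supp}f$, and neither depends on $\lambda$. We have $\vartheta_x=n+n'\ne0$, and $\vartheta_t/\vartheta_x-s\varrho\to0$ uniformly as $\ell\to0$. In particular $\vartheta_t^2\neq c^2\vartheta_x^2$ for small $\ell$. Modify the subsolution as follows.

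- For a piece of $\tilde p$, add $(\Phi_{xx},\Phi_{xtt})$ to $(v,N)$, where $\Phi=-f\sin(\lambda\vartheta)/(\lambda\vartheta_x)^3$.
- For a piece of $\tilde q$, add $(\Gamma_x,\Gamma_{tt},\Lambda_{xx})$ to $(w,Q,\psi)$, where
$$\Lambda=-\frac{\kappa f\cos\lambda\vartheta}{r\lambda^4\vartheta_x^2(\vartheta_t^2-c^2\vartheta_x^2)},\qquad\Gamma=-\frac{\mathcal L\Lambda}{\kappa}.$$
- For a piece of $\tilde\eta$, add $(\Psi_x,\Psi_t)$ to $(\eta,F)$, where $\Psi=f\sin(\lambda\vartheta)/(\lambda\vartheta_x)$.

Each operation preserves (7) and $\int\eta\,dx$ exactly. Write $\hat s=\vartheta_t/\vartheta_x$. Up to $O(\lambda^{-1})$, the first changes $(p,u,N)$ by $(1,\hat s,\hat s^2)f\cos\lambda\vartheta$, the second changes $(q,z,Q)$ by the same expression, and the third changes $(\eta,F)$ by $(1,\hat s)f\cos\lambda\vartheta$. The change in $(\psi,\psi_x,\psi_t)$ is $O(\lambda^{-1})$.

The number of pieces present at a point is bounded independently of $\ell$. It suffices to take first $\ell$ small and then $\lambda$ large. ∎

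From now on $\theta>0$ is a small parameter, and the constants in $O(\cdot)$ depend only on $\kappa,c,r$. For $0<a\le\theta^6$, call $Z$ an *$a$-state* if
$$|Z|\le\theta^6,\qquad|e|,|\varphi|,|\nu|\le2a^2,\qquad|D|\le2\theta^3a^3 .$$
For such a state $\mu,R=O(a^2)$. The increments below satisfy $\tilde Z=O(a)$ and $e',\nu'=O(a^2)$. Therefore
$$R\tilde q+\tilde N\nu'=O(a^3),\qquad\mu'-\mu=A(e'-e)+B(\nu'-\nu)+O(a^3).\tag{11}$$
All estimates are uniform in $(\chi,\xi,\zeta)$.

### 3.3 Longitudinal waves

**Lemma 3.2.** *Let $\theta$ be small, let $Z$ be an $a$-state, and let $0\le d\le a^2$. For either sign there is an increment $\tilde Z=O(a)$ with*
$$(e',\varphi',\nu')=(e-d,\ \varphi\mp d,\ \nu)+O(\theta^6a^2),\qquad D'=D+O(\theta^6a^3).$$
*The number $s$ and the coefficients depend continuously on $(Z,d)$, and the coefficients vanish for $d=0$. The modes used satisfy $s^2\varrho^2\ne c^2$.*

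*Proof.* Write $\sigma=\sigma_{\rm L}$ and take $s=\pm\sqrt\sigma$. Set
$$\tilde p=\sqrt d\,X,\qquad\tilde q=q\big[y\sqrt d\,X+y_2d(X^2-1)\big],\qquad H=e_{\rm L}d(X^2-1),$$
where $y_2=Ae_{\rm L}/(\sigma-k+Bq^2)$. Only modes with $\varrho=1$ occur, so $\mathbf s=s$, and $s^2$ is close to $1\ne c^2$.

By (8), $\sigma-1=q^2y$. Hence (10) and (11) give
$$\nu'-\nu=-q^2y_2d(X^2-1)-\nu_{\rm L}dX^2+O(a^3),\qquad e'-e=-e_{\rm L}d+O(a^3),$$
$$\varphi'-\varphi=se_{\rm L}d(X^2-1)-s\sigma(\tilde p^2+\tilde q^2).$$
Since $\sigma$ and $e_{\rm L}$ equal $1+O(\theta^6)$, and $|q|,a\le\theta^6$, the first assertion follows.

By (9), (11) and the choice of $y_2$,
$$\mu'-\mu=-\mu_{\rm L}dX^2+(\sigma-k)y_2d(X^2-1)+O(a^3).$$
Every term in the last identity of (10) carries a factor $q$:
$$D'-D=q\Big[\big((\sigma-k)y-\sigma\big)\sqrt d\,X+(\sigma-k)y_2d(X^2-1)-\sigma y\,dX^2-(\mu'-\mu)+O(a^3)\Big].$$
As $(\sigma-k)y=\sigma$ and $\mu_{\rm L}=\sigma y$, the bracket is $O(a^3)$. ∎

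### 3.4 Counter-propagating transverse waves

The correction of $D$ rests on the polynomial $K=(X+Y)(2-XY)$. It satisfies
$$K=X+Y+K_1,\qquad(X+Y)K=2+K_2,\tag{12}$$
where
$$K_1=-(X^2-1)Y-X(Y^2-1),\qquad K_2=4XY-X^3Y-XY^3-2(X^2-1)(Y^2-1).$$
Both $K_1$ and $K_2$ contain only mixed modes, which do not travel at the transverse speed. Thus a mean-zero modulation $K$ of the shear stiffness, acting on the slope $X+Y$, produces a constant shear force and nonresonant terms only. This remains effective when the underlying slope $q$ is zero.

**Lemma 3.3.** *Let $\theta$ be small, let $Z$ be an $a$-state, and let $\frac12\theta^2a\le b_0\le\theta^2a$ and $0\le\tau\le1$. There is an increment $\tilde Z=O(a)$ with*
$$(e',\varphi')=(e,\varphi)+O(\theta a^2),\qquad\nu'=\nu-\tau^2b_0^2+O(\theta^6a^2),\qquad D'=(1-\tau^2)D+O(\theta^6a^3).$$
*The number $s$ and the coefficients depend continuously on $(Z,b_0,\tau)$, and the coefficients vanish for $\tau=0$. The modes used satisfy $s^2\varrho^2\neq c^2$.*

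*Proof.* Put $b=\tau b_0$ and $\beta=\tau D/(2b_0)$. Then $\beta=O(\theta a^2)$ and $2\beta b=\tau^2D$. Take $s=\sqrt\sigma$, where $\sigma$ is the root near $\kappa$ of
$$\sigma-k-\frac{q^2\sigma}{\sigma-1}=\mu+\frac{qD}{2b_0^2}.\tag{13}$$
The right side is $O(a)$. By the implicit function theorem, $\sigma$ is continuous in the data and $\sigma=\sigma_{\rm T}+O(a)$. Hence $\hat\mu:=\sigma/(\sigma-1)=\mu_{\rm T}+O(a)$.

By the choice of $G$, for small $\theta$ we have $s^2\varrho^2\neq c^2$, and $\mathbf s^2-1$ has a bounded inverse on all modes. On mixed modes, $\mathbf s^2-k-\mu$ is close to $\kappa(\varrho^2-1)\ne0$ and also has a bounded inverse. Define
$$q_1=b(X+Y),\qquad q_2=\beta(\mathbf s^2-k-\mu)^{-1}(qK_1+bK_2),\qquad\tilde q=q_1+q_2,$$
$$\tilde p=(\mathbf s^2-1)^{-1}\big(q\tilde q+\tfrac12q_1^2-b^2\big).$$
These are profiles, since $\langle q_1^2\rangle=2b^2$. We have $q_1=O(\theta^2a)$ and $q_2=O(\theta^6a^2)$. With $p_1=qq_1/(\sigma-1)$,
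$$\tilde p=p_1+O(\theta^4a^2),\qquad\tilde N=q\hat\mu q_1+N_2,$$
where $N_2=O(\theta^4a^2)$ is a profile. Next let
$$W=\tfrac12\big[(\mathbf sp_1)^2+(\mathbf sq_1)^2+\sigma^2p_1^2+kq_1^2\big].$$
Since $\mathbf sq_1=sb(X-Y)$, this is a quadratic polynomial in $X,Y$ of size $O(\theta^4a^2)$, with $\langle W\rangle=2b^2e_{\rm T}+O(a^3)$. Choose the profile
$$H=W-\langle W\rangle+A^{-1}\big[\beta K-\hat\mu(q_1^2-2b^2)-N_2\big]=O(\theta a^2).$$

By (10) and (11),
$$\nu'-\nu=-b^2+O(a^3),\qquad e'-e=H-W+O(a^3),\qquad\varphi'-\varphi=O(\theta a^2).$$
This proves the assertions on $e',\varphi',\nu'$. Using (11) and $Ae_{\rm T}+B/2=\mu_{\rm T}$, we also obtain
$$\mu'-\mu=\beta K-\hat\mu q_1^2-N_2+O(a^3),$$
and therefore
$$\tilde N+\mu'-\mu=\hat\mu q_1(q-q_1)+\beta K+O(a^3).$$

Multiply this by $q+\tilde q=O(\theta^6)$. The remainder, the terms containing $q_2$, and the term $\hat\mu q_1^3$ all contribute $O(\theta^6a^3)$. By (12),
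$$(q+\tilde q)(\tilde N+\mu'-\mu)=\hat\mu q^2q_1+q\beta(X+Y)+\beta(qK_1+bK_2)+2\beta b+O(\theta^6a^3).$$
On the other hand, (13) and the definition of $q_2$ give exactly
$$(\mathbf s^2-k-\mu)\tilde q=\hat\mu q^2q_1+q\beta(X+Y)+\beta(qK_1+bK_2).$$
The last identity of (10) now yields $D'-D=-\tau^2D+O(\theta^6a^3)$. ∎

### 3.5 Proof of Theorem 2.1

Call a state *balanced at size $a$* if
$$|e-a^2|\le\tfrac14a^2,\qquad|\varphi|\le\tfrac14a^2,\qquad|\nu-\theta^4a^2|\le\tfrac14\theta^4a^2,\qquad|D|\le\theta^3a^3 .\tag{14}$$
Call it *exactly balanced* if the four left sides vanish.

*Initial subsolution.* Fix a smooth function which is positive on $J$ and zero elsewhere. Let $a_0$ be the positive multiple of it with $\int_0^1a_0^2\,dx=E_0$. Start from
$$v=-\theta^4\int_0^xa_0^2,\qquad\eta=a_0^2,\qquad w=\psi=N=Q=F=0.\tag{15}$$
Its state $Z_0$ is exactly balanced at size $a_0(x)$.

Choose open intervals $J_0\Subset J_1\Subset\cdots$ with union $J$, and put $J_{-1}=\emptyset$. Choose continuous $\tau_j:[0,1]\to[0,1]$ equal to $1$ on $J_{j-1}$ and to $0$ outside $J_j$. Define
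$$a_{j+1}=\big(1-\tfrac34\tau_j^2\big)^{1/2}a_j .$$
For $x\in J_i\setminus J_{i-1}$, we have $a_j(x)=a_0(x)$ when $j\le i$, and $a_{j+1}(x)=a_j(x)/2$ when $j>i$. Hence
$$\sum_{i\ge j}a_i\mathbf 1_{J_i}\le4a_j,\tag{16}$$
and $a_j\to0$ uniformly by Dini's theorem.

We construct subsolutions whose states $Z_j$ are balanced at size $a_j(x)$, which agree with (15) outside $J_{j-1}\times\mathbb T$, and which satisfy
$$|Z_{j+1}-Z_j|\le Ca_j\mathbf 1_{J_j}.\tag{17}$$
Here $C$ depends only on $\kappa,c,r$. Each stage will consist of three increments of size $O(a_j)$. By (16), all states that occur, including the intermediate ones, are then $O(a_0)$. Once $\theta$ is fixed, we take $E_0$ so small that these states and $a_0$ are at most $\theta^6$.

*Inductive step.* Suppose $Z_j$ is constructed. On $\bar J_j\times\mathbb T$, write $a=a_j>0$ and $\tau=\tau_j$, and let $e,\varphi,\nu,D$ be the defects of $Z_j$. Set
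$$b_0=\big(\nu-\tfrac14\theta^4a^2\big)^{1/2},\qquad d_\pm=\tfrac12\tau^2\big(e-\tfrac14a^2\pm\varphi\big).$$
By (14), $\frac12\theta^2a\le b_0\le\theta^2a$ and $0\le d_\pm\le a^2$.

Apply in turn Lemma 3.3 with $(b_0,\tau)$, Lemma 3.2 with $d_+$ and the upper sign, and Lemma 3.2 with $d_-$ and the lower sign. Each lemma is applied to the current state. Its increment is realized by Lemma 3.1 with $J'=J_j$ and $\epsilon'=\theta^6\min_{\bar J_j}a^3$. The defects are smooth functions of the state, so the realization errors are absorbed in the error terms of the lemmas. For small $\theta$, the estimates of the lemmas show that both intermediate states are $a$-states.

The defects of the resulting state $Z_{j+1}$ are
$$\begin{aligned}
e_{j+1}&=(1-\tau^2)e+\tfrac14\tau^2a^2+O(\theta a^2),&\varphi_{j+1}&=(1-\tau^2)\varphi+O(\theta a^2),\\
\nu_{j+1}&=(1-\tau^2)\nu+\tfrac14\tau^2\theta^4a^2+O(\theta^6a^2),&D_{j+1}&=(1-\tau^2)D+O(\theta^6a^3).
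\end{aligned}$$
At every point, either $\tau=1$ or $Z_j$ is exactly balanced. In both cases the left sides of (14), for $Z_{j+1}$ at size $a_{j+1}$, are respectively
$$O(\theta a^2),\qquad O(\theta a^2),\qquad O(\theta^6a^2),\qquad O(\theta^6a^3).$$
Since $a_{j+1}\ge a/2$, the state $Z_{j+1}$ is balanced if $\theta$ is small, independently of $j$. Nothing changes outside $J_j\times\mathbb T$, and (17) holds. This completes the induction.

*Passage to the limit.* By (16) and (17), $Z_j$ converges uniformly to a continuous state $Z=O(a_0)$. The functions $v,w,\psi$ vanish at $x=0$ at every stage, so they converge in $C^1$. The limit has $C^1$ norm at most $\epsilon$ if $E_0$ is small.

Equations (7) pass to the limit in distributions. By (14), the limit has $e=\varphi=\nu=D=0$, and so $R=0$. Thus $N=S$, $Q=\kappa(w_x+\psi)+Sw_x$, $\eta=\mathcal E$ and $F=\mathcal F$. This gives (1) with $V=0$, the local energy balance, and $\int_0^1S\,dx=0$. Every step preserves $\int_0^1\eta\,dx$, so $E(t)=E_0$.

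Outside $J$ the limit agrees with (15). This gives item 3, and (2) with $m=g=0$. Finally,
$$\int_0^1w_x^2\,dx=2\int_0^1S\,dx-2v(1,t)=2\theta^4E_0 .\qquad∎$$

**Remark 3.1.** These solutions are not static. A static solution of (1)–(2) with zero controls has $N=Q=0$, hence $w_x+\psi=0$ and $M=0$, and so has zero energy. The example also involves no loss of hyperbolicity. For small $E_0$, the characteristic speeds $\pm\sqrt{\sigma_{\rm L}},\pm\sqrt{\sigma_{\rm T}},\pm c$ remain real and distinct, and $\mathcal E$ is uniformly convex in the first derivatives near the values taken.

## 4. Stabilization result for Hölder continuous strains

We prove Theorem 2.3 with multipliers of the type used in [2]. They require the balance of pseudo-momentum, which we justify by the commutator argument of Constantin, E and Titi [14].

Keep the notation $p,u,q,z$, and let $N,Q,M$ be as in Section 2. Set $\gamma=q+\psi$ and
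$$P=up+zq+r\psi_t\psi_x,\qquad U=\tfrac12\big(S^2+\kappa\gamma^2+rc^2\psi_x^2\big)+VS,$$
$$\Theta=\tfrac12\big(u^2+z^2+r\psi_t^2\big)+Np+Qq+M\psi_x-U .$$

**Lemma 4.1.** *Under the hypotheses of Theorem 2.3, $P_t=\Theta_x$ in distributions.*

*Proof.* Work on a compact subset, and let a bar denote mollification in $x$ at scale $\ell$. By (1),
$$\begin{aligned}
\partial_t\big(\bar u\bar p+\bar z\bar q+r\bar\psi_t\bar\psi_x\big)={}&\partial_x\Big[\tfrac12\big(\bar u^2+\bar z^2+r\bar\psi_t^2\big)+\bar N\bar p+\bar Q\bar q+\bar M\bar\psi_x\Big]\\
&-\big[\bar N\bar p_x+\bar Q\bar q_x+\bar M\bar\psi_{xx}+\kappa\bar\gamma\bar\psi_x\big].
\end{aligned}$$
For fixed $t$, the partial derivatives of $U$ in $(p,q,\psi_x,\psi)$ are $(N,Q,M,\kappa\gamma)$. Their nonlinear terms involve only $p$ and $q$. Taylor's formula gives $\overline{f(p,q)}-f(\bar p,\bar q)=O(\ell^{2\alpha})$ for smooth $f$, while $\bar p_x,\bar q_x=O(\ell^{\alpha-1})$. The last bracket therefore equals
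$$\partial_xU(\bar p,\bar q,\bar\psi_x,\bar\psi)+O(\ell^{3\alpha-1}).$$
Letting $\ell\to0$ proves the lemma. ∎

*Proof of Theorem 2.3.* Since $P$ and $\Theta$ are continuous up to the boundary, Lemma 4.1 gives
$$\frac d{dt}\int_0^1xP\,dx=\Theta(1)-\int_0^1\Theta\,dx.$$
Testing (1) with $v,w,\psi$ gives
$$\frac d{dt}\int uv=\int(u^2-Np),\qquad\frac d{dt}\int zw=\int(z^2-Qq)+gw(1),$$
$$\frac d{dt}\int r\psi_t\psi=\int\big(r\psi_t^2-M\psi_x-\kappa\gamma\psi\big)+m\psi(1).$$
Define
$$I=\int_0^1\Big[xP+2\delta uv+\big(\tfrac12-\delta\big)(r\psi_t\psi-zw)\Big]dx .$$
Since $|q|\le1$ and $p=S-q^2/2$, Poincaré's inequality gives $|I|\le CE$. Combining the four identities,
$$\begin{aligned}
I'={}&\Theta(1)+\big(\tfrac12-\delta\big)\big(m\psi(1)-gw(1)\big)-2\delta V\int_0^1S\,dx\\
&-\int_0^1\Big[\big(\tfrac12-2\delta\big)u^2+(1-\delta)z^2+\delta r\psi_t^2+\big(\tfrac12+2\delta\big)S^2\\
&\qquad\qquad+\delta\kappa\gamma^2-2\delta\kappa\gamma\psi+(1-\delta)rc^2\psi_x^2\Big]dx .
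\end{aligned}$$
We have $2|\gamma\psi|\le\frac12\gamma^2+2\psi^2$ and $\|\psi\|_{L^2}\le\|\psi_x\|_{L^2}$. By the choice of $\delta$, the last integral is at least $\delta E$.

By (2),
$$\Theta(1)=\tfrac12\big[u^2+z^2+r\psi_t^2\big](1)+\frac{V^2}2+\frac{g^2}{2\kappa}+\frac{m^2}{2rc^2}-g\psi(1).$$
By (3), $u(1)=V/c_4-\frac12\frac d{dt}\int q^2$. Hence (6) gives $\frac12u(1)^2\le V^2/c_4^2+\delta E/4$. Also $|w(1)|+|\psi(1)|+|\int S|\le C\sqrt E$. Young's inequality, (3) and (4) now yield
$$I'\le-\tfrac\delta2E-C_1E'$$
for some $C_1>0$.

Choose $\lambda>0$ so small that $\lambda C_1\le1$ and $\lambda|I|\le E/2$. Then
$$(E+\lambda I)'\le-\frac{\lambda\delta}{2}E\le-\frac{\lambda\delta}3(E+\lambda I),$$
and so $E(t)\le3e^{-\lambda\delta t/3}E(0)$. ∎

## 5. Discussion and Conclusion

For distinct wave speeds, the stabilization proposed in [1] for the electrostatic (M-T) beam fails in every solution class that contains the small $C^1$ weak solutions with exact local energy balance. Larger gains, additional dampers outside a short interval, and admissibility conditions on shocks do not repair it. The proof of Theorem 2.3 identifies the reason. It uses the Hölder condition only to obtain $P_t=\Theta_x$, so the solutions of Theorem 2.1 conserve energy but violate the balance of pseudo-momentum.

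The constructed solutions have rough initial data. They do not contradict the stability of small classical solutions, and they are not claimed to be limits of viscous or filtered approximations. Theorem 2.3 is an estimate along solutions satisfying (6) and does not assert global existence. It remains open whether undamped vibrations exist in $C^{1,\alpha}$ for some $0<\alpha\le1/3$. The fully dynamic (M-T) model is not treated here.
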